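# On Stratified Sets of Functional Dependencies, Unary Inclusion Dependencies and Independence Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hannula, Kontinen and Link showed that finite and unrestricted implication for independence atoms, unary functional dependencies and unary inclusion dependencies are axiomatizable and decidable in cubic time. We strengthen their theorem in three ways. First, we admit functional dependencies of any arity, subject to conditions that can be tested in polynomial time: the premises must be *separated* in the unrestricted case and *stratified* in the finite case. Both conditions hold throughout their class, and also whenever there are no independence atoms. Second, we admit any embedded dependency as the conclusion. For stratified premises, finite implication equals unrestricted implication from the closure under the cycle rules. Under the respective conditions both problems are NP-complete. They are axiomatizable and in polynomial time when the conclusion is a functional dependency, inclusion dependency or independence atom of any arity. Third, for the original class we reduce the running time to quadratic. The exponent 2 is optimal under the Strong Exponential Time Hypothesis.

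## 1. Introduction

Data dependencies describe which databases are legal for an application. To use them in schema design or query processing, one must be able to decide whether a set $\Sigma$ of premises implies a conclusion $\sigma$. This question has a finite version, $\Sigma\models_{\rm fin}\sigma$, and an unrestricted version, $\Sigma\models\sigma$, in which infinite databases count too.

Both versions are undecidable for functional dependencies (FDs) together with inclusion dependencies (INDs) [3, 12]. For FDs and unary INDs (UINDs), Cosmadakis, Kanellakis and Vardi [4] gave polynomial-time algorithms and showed that *cycle rules* account for the difference between the two versions. Amarilli and Benedikt [1], extending work of Rosati [14] on binary schemata, proved that the cycle rules also account for the difference in conjunctive query answering.

Implication is also undecidable for embedded multivalued dependencies (EMVDs) [8]. Their unconditional fragment, the independence atoms (IAs), has a cubic-time algorithm [5, 11]. Hannula, Kontinen and Link [7] combined IAs with unary FDs (UFDs) and UINDs. They axiomatized both implication problems for this class and decided them in cubic time. Hirvonen [9] studies related tractable classes over semirings.

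The theorem of [7] excludes composite keys, and its conclusions must lie in the same class as its premises. The theorem of [1] excludes IAs. The two are not easy to combine. A composite key bounds the size of a relation from above by a product of column sizes, an IA bounds it from below by such a product, and UINDs compare the factors.

| Premises | Conclusions | Complexity | Reference |
|---|---|---|---|
| FD+UIND | FD, UIND | polynomial | [4] |
| FD+UIND | tuple-generating | NP-complete | [1] |
| UFD+UIND+IA | UFD, UIND, IA | cubic | [7] |
| UFD+UIND+IA | FD, IND, IA, EMVD | quadratic | Theorem 15 |
| FD+UIND+IA (∗) | FD, IND, IA, EMVD | polynomial | Theorem 14 |
| FD+UIND+IA (∗) | all embedded | NP-complete | Theorem 14 |

*Table 1. Finite and unrestricted implication. (∗) Stratified in the finite case, separated in the unrestricted case.*

Our contributions are as follows.

1. We define *separated* and *stratified* sets of FDs, UINDs and IAs. Both classes properly contain UFD+UIND+IA and FD+UIND.
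2. Our main result is that, for stratified $\Sigma$ and every embedded dependency $\sigma$,
$$\Sigma\models_{\rm fin}\sigma\iff\Sigma^{\rm cyc}\models\sigma,$$
where $\Sigma^{\rm cyc}$ is the closure under the cycle rules (Theorem 11). To our knowledge, even for UFD+UIND+IA premises it was not known that finite implication of embedded dependencies is decidable.
3. For separated premises, the rules of [7] are complete for FD, IND and IA conclusions of any arity. For stratified premises, adding the cycle rules makes them complete for finite implication (Theorem 13).
4. We prove the new bounds in Table 1. Under the Strong Exponential Time Hypothesis (SETH), the exponent of the quadratic bound cannot be lowered (Theorem 16).

The finite case rests on a theorem of Gogacz and Marcinkowski [6], which yields finite counterexamples that ignore the FDs. We show that such a counterexample can be chosen with a balancing property. This property lets us split its values into copies so that the FDs hold as well.

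**Organization.** Section 2 gives examples and Section 3 fixes notation. Section 4 introduces the two conditions. Section 5 treats unrestricted implication, finite implication and axioms. Section 6 analyzes complexity, and Section 7 concludes.

## 2. Motivating Showcases

### 2.1 Integrity management

Consider the schemata Exam = {*patient, test, result*}, Care = {*helper, helped*} and Order = {*who, what*}, with these constraints:

- *patient* ⊥ *test* and *patient, test* → *result*;
- *helper* → *helped*, *helper* ⊆ *patient* and *patient* ⊆ *helped*;
- *who* ⊆ *helped* and *what* ⊆ *test*.

The first line says that every patient has exactly one result for every test. It already places the set outside the classes of [1] and [7], but the set is stratified. In a finite database, counting gives *helped* ⊆ *patient*. The IA then yields the binary IND Order[*who, what*] ⊆ Exam[*patient, test*], which can fail in an infinite database.

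### 2.2 Query containment

Containment of one conjunctive query in another is an embedded dependency. Deciding containment under subclasses of FD+IND+IA is proposed as future work in [7]. By Theorem 14, containment over the finite models of a stratified set is in NP, just as it is without constraints.

## 3. Preliminaries

A database schema consists of finitely many pairwise disjoint relation schemata, each a finite set of attributes. As in [7], relations are non-empty. We write $t[X]$ and $d[X]$ for the projections of a tuple and a database, and $XY$ for $X\cup Y$.

The FD $X\to B$ holds if tuples agreeing on $X$ agree on $B$. The IND $A_1\dots A_k\subseteq B_1\dots B_k$, with distinct attributes on each side, holds if $d[A_1\dots A_k]\subseteq d[B_1\dots B_k]$. It is a UIND if $k=1$. The IA $U\perp V$ holds if for all tuples $t,t'$ of the relation some tuple agrees with $t$ on $U$ and with $t'$ on $V$.

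Throughout, $\Sigma$ is a finite set of FDs, UINDs and IAs. It is *unary* if each of its FDs has at most one attribute on the left. Its IAs may still have any arity.

An *embedded dependency* is a sentence $\forall\bar x(\varphi(\bar x)\to\exists\bar y\,\psi(\bar x,\bar y))$. The *body* $\varphi$ is a conjunction of relational atoms containing all of $\bar x$. The *head* $\psi$ is a conjunction of relational atoms and of equalities between variables of $\bar x$. The dependency is *simple* if its head has at most one relational atom and no variable of $\bar y$ occurs twice in it. FDs, INDs, IAs and EMVDs are expressed by simple dependencies of size linear in the schema.

An embedded dependency is *joinless* if it has no equalities and no variable occurs twice in its body. INDs are joinless, and so are IAs with disjoint sides.

**Theorem 1** ([6, Theorem 3]). *Let $T$ be a finite set of joinless dependencies and $D$ a finite set of facts. A Boolean conjunctive query that fails in some model of $T$ and $D$ fails in a finite one.*

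In [6], heads have one atom and at most one existential variable. The form above follows by using auxiliary relations to introduce the existential variables one at a time and then projecting onto the head atoms. The resulting rules are joinless.

**Axiomatizations.** Let $\mathfrak R$ consist of the following sound rules from [7]:

- Armstrong's rules for FDs;
- reflexivity, transitivity, projection and permutation for INDs;
- $\emptyset\perp X$, symmetry, $X\perp YW\Rightarrow X\perp Y$, and $X\perp Y,\ XY\perp W\Rightarrow X\perp YW$;
- $X\perp Y,\ X\to Y\Rightarrow\emptyset\to Y$;
- *composition*: $X\perp YW,\ W\to V\Rightarrow X\perp YWV$;
- $X\subseteq Y,\ Y\perp Y\Rightarrow Y\subseteq X,\ X\perp X$;
- *concatenation*: $X\subseteq U,\ Y\subseteq V,\ U\perp V\Rightarrow XY\subseteq UV$.

The *cycle rules* [4] take a cycle of statements of the forms $A_i\to A_{i+1}$ and $A_i\supseteq A_{i+1}$ and infer the converse of each. They are sound for finite implication, since all columns on the cycle have the same size.

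## 4. Polynomial-Time Conditions on the Premises

We first remove constant columns and close the IAs under the FDs, much as in [7].

**Definition 2.** Given a set $Z$ of attributes and a subset $X$ of a relation schema $R$, let $X^+$ be the closure of $X\cup(Z\cap R)$ under the FDs of $\Sigma$. We take $Z$ to be the least set such that

- $B\in Z$ whenever $X\to B$ is in $\Sigma$ and $X\subseteq Z$;
- $A\in Z$ whenever $A\subseteq B$ is in $\Sigma$ and $B\in Z$;
- $U^+\cap V^+\subseteq Z$ whenever $U\perp V$ is in $\Sigma$.

The *reduct* $\Sigma^\circ$ is over the attributes outside $Z$. It consists of

- $X\setminus Z\to B$ for each $X\to B$ in $\Sigma$ with $B\notin XZ$;
- the UINDs of $\Sigma$ that avoid $Z$;
- $U^+\setminus Z\perp V^+\setminus Z$ for each $U\perp V$ in $\Sigma$, if both sides are non-empty.

We write $\Gamma$ for the set of UINDs and IAs of $\Sigma^\circ$.

By induction on the construction of $Z$, the rules $\mathfrak R$ derive $\emptyset\to A$ and $A\perp A$ for all $A\in Z$. Hence they derive $X\to X^+$ and all of $\Sigma^\circ$. In $\Sigma^\circ$, left-hand sides of FDs are non-empty, and the sides of each IA are disjoint and closed under the FDs.

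Say that $A$ *determines* $B$ if $B\in A^+$. We use two digraphs on the attributes outside $Z$. Both have an edge $(A,B)$ for each UIND $B\subseteq A$ of $\Sigma^\circ$. In addition:

- $G(\Sigma)$ has an edge $(A,B)$ whenever $A$ determines $B$.
- $H(\Sigma)$ has an edge $(A,B)$ whenever $X\to B$ is in $\Sigma^\circ$ and $A\in X$. The edge is *composite* if it arises from an FD with $|X|\ge2$.

*Component* always means strongly connected component. Each edge of $G$ corresponds to a path in $H$, so each component of $G$ lies within a component of $H$.

The set $\Sigma$ is *cycle-closed* if the following hold for all $A,B$ in the same component of $G(\Sigma)$: if $A$ determines $B$, then $B$ determines $A$; and if $B\subseteq A$ is in $\Sigma$, then so is $A\subseteq B$. We obtain $\Sigma^{\rm cyc}$ by adding all missing converses, recomputing the graph, and repeating until the set is cycle-closed. At most quadratically many dependencies are added. Each is derivable from $\mathfrak R$ and the cycle rules, so $\Sigma$ and $\Sigma^{\rm cyc}$ have the same finite models.

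**Definition 3.** Consider the following conditions.

- **(S1)** If $X\to B$ and $U\perp V$ are in $\Sigma^\circ$ and $X\subseteq UV$, then $X\subseteq U$, $X\subseteq V$ or $X=UV$.
- **(S2)** No component of $H(\Sigma)$ contains both a composite edge and an attribute of an IA of $\Sigma^\circ$.

The set $\Sigma$ is *separated* if it satisfies (S1). It is *stratified* if $\Sigma^{\rm cyc}$ satisfies (S1) and (S2).

Both properties can be tested in polynomial time. Both hold trivially if $\Sigma$ is unary or has no IAs. Condition (S1) relaxes the no-splitting condition of [7] and is in the spirit of the non-key-conflicting INDs of [2].

## 5. Independence Atoms, Functional Dependencies and Unary Inclusion Dependencies

### 5.1 Unrestricted implication

Fix $\Sigma$ and an embedded dependency $\sigma$. We build a finite database $I$ in three steps.

1. Take the body of $\sigma$, with variables read as values, and add a tuple of fresh values to each relation.
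2. Identify values as long as this is required by an FD of $\Sigma$, by the constancy of a column in $Z$, or by a UIND of $\Sigma$ between two columns in $Z$. Each $A\in Z$ now has a single value $z_A$.
3. For each $A\subseteq B$ in $\Sigma$ with $A\in Z$, $B\notin Z$ and $z_A$ still absent from column $B$, add a tuple with $z_A$ at $B$, the constant values on $Z$, and fresh values elsewhere.

A tuple added in step 3 agrees with other tuples only on $Z$, so $I$ satisfies the FDs. We call the values of $I$ *parameters*. Let $I^\circ$ be $I$ without the columns in $Z$.

Apply the identifications of step 2 to the head of $\sigma$. Replace each existential variable that stands in a column $A\in Z$ by $z_A$, choosing one such column. We say that $\sigma$ *clashes* if the head now equates distinct parameters, or has an entry other than $z_A$ in a column $A\in Z$. Let $Q$ be the set of relational atoms of this head, without the columns in $Z$.

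A *partial tuple* assigns values to a non-empty subset of a relation schema. It *occurs* in $d$ if it is a restriction of a tuple of $d$. A *pattern* $P$ is a finite set of partial tuples, and $|P|$ is its total number of entries. Empty restrictions are always omitted. We say that $P$ *maps to* $d$ if some function on values that fixes the parameters sends each member of $P$ to a partial tuple occurring in $d$. We regard $Q$ as a pattern.

The chase by $\Gamma$ has two kinds of steps, each taken only if no suitable tuple exists yet.

- For $A\subseteq B$ and a value $a$ in column $A$, add a tuple with $a$ at $B$.
- For $U\perp V$ and tuples $t,t'$, add a tuple agreeing with $t$ on $U$ and with $t'$ on $V$.

All other entries of the new tuple are distinct fresh values. Let $C$ be the union of a fair sequence of steps starting from $I^\circ$. Then $C\models\Gamma$.

**Lemma 4.**

*(i) If $\sigma$ does not clash and $Q$ maps to $C$, then $\Sigma\models\sigma$.*

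*(ii) Let $d\supseteq I^\circ$ be a model of $\Sigma^\circ$. If $\sigma$ clashes or $Q$ does not map to $d$, then restoring the constant columns turns $d$ into a model of $\Sigma$ that violates $\sigma$.*

*Proof.* (i) Take a model of $\Sigma$ and an assignment satisfying the body. The assignment respects the identifications of step 2 and extends to the tuples added in steps 1 and 3. It thus gives a homomorphism on $I$, which sends each $z_A$ to the only value of column $A$. The model satisfies $\Gamma$, so this homomorphism extends along the chase to $C$. Composing with the map from $Q$ to $C$ satisfies the head.

(ii) The restored database contains $I$. Its FDs, its IAs and its UINDs outside $Z$ follow from $\Sigma^\circ$. The other UINDs hold by steps 2 and 3. Suppose the head held for the copy of the body in $I$. Its entries in columns $A\in Z$ would have to be $z_A$, so there would be no clash and $Q$ would map to $d$. ∎

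**Theorem 5.** *Let $\Sigma$ be separated. Then $\Sigma\models\sigma$ if and only if $\sigma$ does not clash and $Q$ maps to $C$.*

*Proof.* By Lemma 4 it suffices to show that chase steps preserve each FD $X\to B$ of $\Sigma^\circ$. A tuple added for a UIND agrees with no earlier tuple on any attribute.

Suppose a tuple added for $U\perp V$ and $t,t'$ agrees on $X$ with an earlier tuple $u$. Then $X\subseteq UV$. Also $X\ne UV$, since otherwise $u$ would have prevented the step. By (S1) we may assume $X\subseteq U$, and then $B\in U$. Since $u[X]=t[X]$, we have $u(B)=t(B)$, which is also the value of the new tuple. ∎

For simple conclusions we adapt the recursion that [5, 11] use for IAs. An IA $U\perp V$ *cuts* a set $S$ if $S\subseteq UV$ and $S$ meets both $U$ and $V$. Starting from $S$, repeatedly replace a set cut by an IA of $\Gamma$ by its intersections with the two sides, in any order. The sets left at the end are the *blocks* of $S$.

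**Lemma 6.** *Let $q$ be a partial tuple of parameters with domain $S$. Then $q$ occurs in $C$ if and only if each block $S'$ of $S$ satisfies one of the following:*

- *$q[S']$ occurs in $I^\circ$;*
- *$S'=\{B\}$ and $q(B)\in I^\circ[A]$ for some chain $A\subseteq\dots\subseteq B$ of UINDs in $\Gamma$.*

*Proof.* As $C\models\Gamma$, the tuple $q$ occurs in $C$ exactly when all $q[S']$ do, and either condition makes $q[S']$ occur.

Conversely, suppose $q[S']$ first occurs through a chase step. Its entries are not fresh. For an IA step this gives $S'\subseteq UV$. Since $S'$ is not cut, it lies in one side, and then $q[S']$ occurred earlier. So the step is for a UIND $A\subseteq B$, with $S'=\{B\}$, and $q(B)$ occurred earlier in column $A$. Repeating the argument for $\{A\}$ produces the chain. ∎

We also need the usual backward rewriting of a chase step. The point is that it does not increase the number of entries.

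**Lemma 7.** *Let a step add the tuple $t$ to $d$, and let the pattern $P$ occur in the result. Let $P_1\subseteq P$ consist of restrictions of $t$ and include all members containing a fresh value of this step. Let $S$ be the union of the domains in $P_1$. Obtain $P'$ by replacing $P_1$*

- *with $t[S\cap U]$ and $t[S\cap V]$, if the step is for $U\perp V$;*
- *with the single entry $A\mapsto t(B)$, or with nothing if $B\notin S$, if the step is for $A\subseteq B$.*

*Then $|P'|\le|P|$ and the new members occur in $d$. If $P'$ maps to a database $d'$, then $P$ maps to $d'$ after at most one chase step. No step is needed if $d'\models\Gamma$.*

*Proof.* The first two claims are immediate. Let $h$ map $P'$ to $d'$. After at most one step for the same dependency, $d'$ has a tuple $u$ with $u(A')=h(t(A'))$ for all $A'\in S$ at which $t$ is not fresh. The fresh values of $t$ are distinct and absent from $P'$. Extend $h$ by sending them to the corresponding entries of $u$. ∎

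### 5.2 Finite implication

We first find a finite counterexample that satisfies $\Gamma$, and then repair its FDs.

A *class* is a maximal set of attributes outside $Z$ that determine one another. Write $A\equiv B$ if each of $A,B$ is included in the other by a possibly empty chain of UINDs in $\Gamma$. A finite database $M$ is *balanced* if there are positive integers $w_c(p)$, for all classes $c$ and all $p\in M[c]$, whose marginals
$$\mu_A(a)=\sum_{p\in M[c],\ p(A)=a}w_c(p)\qquad(A\in c)$$
satisfy $\mu_A=\mu_B$ whenever $A\equiv B$.

We enforce balance with additional joinless dependencies. A group of large girth makes them invisible to $Q$. Such groups are used to avoid short cycles in [13, 1].

**Lemma 8.** *Suppose that $\sigma$ clashes or $Q$ does not map to $C$. Then $\Gamma$ has a finite balanced model $M\supseteq I^\circ$ such that $\sigma$ clashes or $Q$ does not map to $M$.*

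*Proof.* Let $s=|Q|$. Free groups are residually finite. Hence there is a finite group with an element $g_A$ for each attribute $A$, such that no non-empty reduced word of length at most $2s+2$ in the $g_A^{\pm1}$ equals $1$.

Write $[A]$ for the $\equiv$-class of $A$. Define a finite database $F$ with one tuple $\tau_{c,g}$ for each class $c$ and group element $g$. This tuple belongs to the relation containing $c$, and
$$\tau_{c,g}(A)=([A],\,g\,g_A)\qquad(A\in c).$$
Its other entries are values used nowhere else. The entries of each tuple are distinct, and a value can appear in both columns $A$ and $B$ only if $A\equiv B$.

Consider the incidence graph between the tuples and the values of $F$. A cycle through $k$ tuples gives an identity
$$g_{A_1}g_{B_1}^{-1}\cdots g_{A_k}g_{B_k}^{-1}=1,$$
where the $i$th value stands at $A_i$ in the $i$th tuple and at $B_i$ in the next. Consecutive tuples differ, so $A_i\ne B_i$. Consecutive values differ, so $B_i\ne A_{i+1}$. The word is therefore reduced. It follows that any $s+1$ tuples of $F$, together with their values, span a forest.

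For each class $c$, let $\omega_c$ state that for every $p\in d[c]$ some homomorphism $F\to d$ sends $\tau_{c,1}[c]$ to $p$. This is a joinless dependency with one body atom. Let $\Omega$ be the set of all $\omega_c$.

*Every finite model $M$ of $\Omega$ is balanced.* Let $w_c(p)$ count the pairs $(f,g)$ where $f:F\to M$ is a homomorphism and $f(\tau_{c,g})[c]=p$. By $\omega_c$ this number is positive. Right multiplication by $g_A$ permutes the group, so $\mu_A(a)$ counts the pairs $(f,g')$ with $f([A],g')=a$. This depends on $A$ only through $[A]$.

*Adding $\Omega$ creates no new small patterns.* Let $C'$ be a fair chase of $I^\circ$ by $\Gamma\cup\Omega$. A step for $\omega_c$ and $p$ adds a copy of $F$ in which the values of $\tau_{c,1}[c]$ are replaced by those of $p$ and all other values are fresh. We show by induction on the steps that every occurring pattern $P$ with $|P|\le s$ maps to $C$. This is clear for $I^\circ$. Let $P_1$ be the set of members of $P$ that did not occur before the last step. If that step is for $\Gamma$, apply Lemma 7.

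If it is for $\omega_c$ and $p$, choose for each member of $P_1$ a restriction of a tuple of $F$ of which it is the copy. Let $S$ be the set of $A\in c$ such that $\tau_{c,1}(A)$ appears in a chosen restriction. Then $|S|\le|P_1|$. By induction, some $h$ maps $(P\setminus P_1)\cup\{p[S]\}$ to $C$. Pick a tuple $t^*$ of $C$ extending $h(p[S])$.

The chosen tuples and $\tau_{c,1}$ span a forest. We map it homomorphically to $C$, starting with $\tau_{c,1}\mapsto t^*$ and with an arbitrary image for one tuple in every other tree. Each further tuple shares exactly one value with the part already mapped. If this value stands at $A$ in the parent tuple and at $B$ in the new one, then $A\equiv B$. Hence $C[A]=C[B]$ and an image exists. Now map the fresh values of $P$ as in the forest and the other values by $h$. By the choice of $S$ and $t^*$, this maps $P$ to $C$.

*Choice of $M$.* Let $M_0$ consist of all tuples over the parameters. It is a model of $\Gamma\cup\Omega$, and we take $M=M_0$ if $\sigma$ clashes.

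Otherwise $Q$ does not map to $C'$, since its image would have at most $s$ entries and would map to $C$. Mark each parameter by a new unary predicate, both in $I^\circ$ and in $Q$, and apply Theorem 1. This gives a finite model $M_1$ of $\Gamma\cup\Omega$ and an interpretation $h$ of the parameters under which $I^\circ$ holds and $Q$ fails. Let $M$ be the direct product $M_1\times M_0$, with each parameter $a$ identified with $(h(a),a)$. Products preserve $\Gamma\cup\Omega$, and $M\supseteq I^\circ$. A map from $Q$ to $M$ would project to a match in $M_1$. ∎

The next lemma supplies relations with prescribed column sizes.

**Lemma 9.** *Let $D$ be a non-empty union of classes within one relation schema. Let $\alpha$ be a positive rational vector indexed by these classes, with $\alpha_c>\alpha_b$ whenever $c$ determines $b\ne c$. Let $e$ be an integer vector. Then for all positive multiples $N$ of some $N_0\geq1$, there is a finite relation $J$ over $D$ such that*

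- *$J$ satisfies every FD over $D$ implied by the FDs of $\Sigma^\circ$;*
- *$|J[A]|=N\alpha_c-e_c$ for all $A\in c\subseteq D$.*

*Proof.* Let $\mathcal S$ be the set of column-size vectors, indexed by classes, of finite relations satisfying these FDs. Disjoint unions and direct products show that $\mathcal S$ is closed under coordinatewise sums and products. It contains the all-ones vector $\mathbf1$.

It also contains the vector $v_{c,k}$ that is $1$ on the classes determined by $c$ and $k$ elsewhere. To see this, take $k$ tuples that agree on those classes and differ pairwise on every other attribute. The vectors $2\cdot\mathbf1-v_{c,2}$ form a unitriangular matrix. Hence every integer vector is a difference of two members of $\mathcal S$. Write $-e=y-y'$ with $y,y'\in\mathcal S$.

Let $\mathcal K$ be the convex cone generated by $\mathcal S$. Call a set $E$ of classes an *up-set* if every class that determines a member of $E$ is in $E$. Its indicator vector is
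$$\lim_{k\to\infty}\prod_{c\notin E}(v_{c,k}/k),$$
which lies in the closure of $\mathcal K$. Every vector near $\alpha$ is a non-negative combination of the indicators of its superlevel sets, and these are up-sets. So $\alpha$ is interior to the closure of $\mathcal K$, and by convexity it is interior to $\mathcal K$.

Thus $\alpha-\varepsilon y'\in\mathcal K$ for some rational $\varepsilon>0$. Being rational, this vector is a non-negative rational combination of members of $\mathcal S$. Clearing denominators gives $N_0\alpha=y'+y''$ with $y''\in\mathcal S\cup\{0\}$. For all $k\ge1$ we obtain
$$kN_0\alpha-e=(k-1)(y'+y'')+y+y''\in\mathcal S.\qquad∎$$

We now repair the FDs. As in [4, 1, 7], we treat one component at a time.

**Lemma 10.** *Let $\Sigma$ be cycle-closed and satisfy (S1) and (S2). Let $M\supseteq I^\circ$ be a finite balanced model of $\Gamma$. Then $\Sigma^\circ$ has a finite model $M^*\supseteq I^\circ$ with a homomorphism to $M$ that fixes the parameters.*

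*Proof.* A *cover* is a finite database $d$ with maps $\pi_A:d[A]\to M[A]$ and $\iota_A:I^\circ[A]\to d[A]$ such that

- $\pi_A\circ\iota_A$ is the identity;
- applied columnwise, $\pi$ maps each relation of $d$ onto that of $M$, and $\iota$ maps $I^\circ$ into $d$.

We say that $x$ lies *over* $\pi(x)$, and put $n_A(a)=|\pi_A^{-1}(a)|$. The tuples of $\iota(I^\circ)$ are *initial*. They satisfy the FDs.

It suffices to find a cover that satisfies the FDs and IAs of $\Sigma^\circ$ and has $n_A\le n_B$ pointwise for each UIND $A\subseteq B$. Indeed, in each column $A$ rename the values over $a$ as $(a,1),\dots,(a,n_A(a))$, giving $\iota_A(a)$ the name $(a,1)$ if it is defined. This preserves the FDs and IAs and makes the UINDs true. Identifying $(a,1)$ with $a$ yields $M^*$, with homomorphism $(a,i)\mapsto a$.

We modify covers by *tagging* a set $Y$ of columns of one relation. Each tuple $t$ is replaced by a finite non-empty set of versions, in which $t(A)$ becomes a pair $(t(A),\text{tag})$ for $A\in Y$. One version of each initial tuple is declared initial, and its tag at $A$ must depend only on $t(A)$. The result is again a cover, with $\pi$ forgetting the tags. Tagging preserves the projection onto the columns outside $Y$. It also preserves every FD whose right-hand side is outside $Y$.

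List the components of $H(\Sigma)$ as $K_1,K_2,\dots$ so that no edge leads to a later component. Start from the cover $M$. After stage $j$ we shall have:

- **(a)** all IAs hold;
- **(b)** all FDs with right-hand side in $K_1\cup\dots\cup K_j$ hold;
- **(c)** $n_A\le n_B$ for all UINDs $A\subseteq B$ with $B\in K_1\cup\dots\cup K_j$.

Stage $j$ tags only columns in $K=K_j$ and in later components. It therefore preserves (b) and (c) for the earlier ones.

Number the components of $G(\Sigma)$ inside $K$ so that edges between different ones lead to smaller numbers. For a class $c$ in the $i$th one, put $\lambda_c=L^i$. We shall achieve
$$n_A=N\lambda_c\,\mu_A\qquad(A\in c\subseteq K),\tag{1}$$
where first $L$ and then $N$ can be taken arbitrarily large.

This gives (c). Let $A\subseteq B$ with $B\in K$, and note that $\mu_B\ge1$ on $M[B]\supseteq M[A]$. If $A\notin K$, a large $N$ suffices. If $A\in K$ lies in a different component of $G$, a large $L$ suffices. Otherwise $A\equiv B$ by cycle-closedness, and $n_A=n_B$ by balance.

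**Step 1.** We establish (1) and the FDs $X\to B$ with $B\in K$ and $X\cap K\ne\emptyset$.

*Case 1: $K$ contains no composite edge.* Then $K$ is a component of $G(\Sigma)$. By cycle-closedness, each FD in question is a unary FD within one class.

For each class $c\subseteq K$, choose positive integers $m(x)$ for $x\in d[c]$ such that those over each $p\in M[c]$ sum to $N\lambda_cw_c(p)$. This is possible for large $N$. Give each tuple $t$ exactly $m(t[c])$ versions, the $i$th having the tag $(t[c],i)$ in all columns of $c$. For initial tuples declare the first version initial. This is allowed because among initial tuples $t(A)$ determines $t[c]$.

Now (1) holds, and the columns of $c$ determine one another. For an IA $U\perp V$, the class $c$ lies inside $U$, inside $V$, or outside both. So an old witness for the IA has a version with the required tag.

*Case 2: $K$ contains a composite edge.* By (S2), no IA mentions $K$. Consider a relation $r$ of $d$ whose schema $R$ meets $K$. Let $D=R\cap K$, and let $E$ be the set of attributes of $R$ in later components. For a class $c\subseteq D$ and $p\in M[c]$, let $k_c(p)\ge1$ count the tuples $t\in r$ with $\pi(t)[c]=p$. For each such $t$ put
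$$\alpha^t_c=\lambda_cw_c(p)/k_c(p).$$
Put $e^t_c=1$, except that $e_c^t=2$ for one such $t$ if $p\in I^\circ[c]$.

If $c$ determines $b\ne c$, then $\lambda_c\ge L\lambda_b$ by cycle-closedness. So for large $L$, Lemma 9 applies to every $\alpha^t$. Take $N$ to be a large common multiple of all the resulting numbers $N_0$, over all relations. We obtain relations $J_t$ over $D$ with size vectors $N\alpha^t-e^t$.

Let $T=\{0\}\cup\{(t,u):t\in r,\ u\in J_t\}$. We tag $DE$, giving each $t\in r$ the following versions.

| Kind | Tag at $A\in D$ | Tags on $E$ |
|---|---|---|
| core | $(1,t)$ | all combinations from $T$ |
| initial, if $t$ is initial | $0$ | $0$ everywhere |
| padding, one for each $u\in J_t$ | $(2,t,u(A))$ | $(t,u)$ everywhere |

The new projection onto $R\setminus D$ is the old one with all combinations of tags on $E$. The IAs avoid $D$ and have disjoint sides, so they persist.

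To check (1), let $A\in c\subseteq D$ and count the values of column $A$ over $a$. Each $t$ with $\pi(t)(A)=a$ contributes one core value and $N\alpha_c^t-e_c^t$ padding values. There is one initial value if $a\in I^\circ[A]$, and none otherwise. In the former case exactly one $p\in I^\circ[c]$ has $p(A)=a$, so exactly one of these $e^t_c$ equals $2$. In the latter case none does. The total is $\sum_tN\alpha_c^t=N\lambda_c\mu_A(a)$.

Now let $X\to B$ have $B\in D$ and $X\cap D\ne\emptyset$. By the order of the components, $X\subseteq DE$. Two new tuples that agree on $X$ are of the same kind.

- Core tuples come from the same $t$, and so agree on $D$.
- Initial tuples satisfy the FD.
- Padding tuples come from the same $t$. If $X$ meets $E$, they also come from the same $u$. Otherwise $X\subseteq D$, and they agree on $B$ because $J_t\models X\to B$.

**Step 2.** We treat, one after another, the FDs $X\to B$ with $B\in K$ and $X\cap K=\emptyset$. Here $X$ lies in later components, so tagging $X$ preserves (1) and the FDs established so far. We use additive secret sharing.

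Let $k=|d[B]|$. For each $x\in d[X]$ choose a surjection
$$f_x:\mathbb Z_k\to\{t(B):t\in d,\ t[X]=x\},$$
with $f_{t[X]}(0)=t(B)$ for all initial $t$. This is possible because the initial tuples satisfy the FD. The versions of a tuple $t$ are given by all tags $(s_A)_{A\in X}$ from $\mathbb Z_k$ such that
$$f_{t[X]}\Big(\sum_{A\in X}s_A\Big)=t(B).\tag{2}$$
Initial tuples take the zero tags. By (2), the FD now holds.

Consider an IA $U\perp V$ and versions of two tuples $t,t'$. We need a version of some $t''$ that agrees with the first on $U$ and with the second on $V$. By (S1) there are three possibilities.

- If $X\not\subseteq UV$, take any old witness $t''$ and copy the tags on $X\cap UV$. At least one tag is left free, and we use it to satisfy (2).
- If $X\subseteq U$, then $B\in U$. Take any old witness with the tags of $t$. The case $X\subseteq V$ is symmetric.
- If $X=UV$, all the tags are prescribed, and $x=t[U]\cup t'[V]$ lies in $d[X]$. By the choice of $f_x$, some $t''$ has $t''[X]=x$ and $t''(B)=f_x(\sum s_A)$.

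So the IAs persist, and the stage is complete. After the last stage, (a)–(c) give the required cover. ∎

**Theorem 11.** *Let $\Sigma$ be a stratified set of FDs, UINDs and IAs, and let $\sigma$ be an embedded dependency. Then $\Sigma\models_{\rm fin}\sigma$ if and only if $\Sigma^{\rm cyc}\models\sigma$.*

*Proof.* The sets $\Sigma$ and $\Sigma^{\rm cyc}$ have the same finite models. This gives the direction from right to left and lets us assume $\Sigma=\Sigma^{\rm cyc}$.

Suppose $\Sigma\not\models\sigma$. By Lemma 4(i), $\sigma$ clashes or $Q$ does not map to $C$. Take $M$ from Lemma 8 and $M^*$ from Lemma 10. A map from $Q$ to $M^*$ would give one to $M$. Hence Lemma 4(ii) turns $M^*$ into a finite model of $\Sigma$ that violates $\sigma$. ∎

**Example 12.** Condition (S2) cannot be omitted. The set
$$\{A\perp B,\ A'B'\to A,\ A'B'\to B,\ A'\subseteq A,\ B'\subseteq B\}$$
is separated and cycle-closed. In a finite model,
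$$|d[A'B']|\ge|d[AB]|=|d[A]|\,|d[B]|\ge|d[A']|\,|d[B']|,$$
so $A'\perp B'$ is finitely implied. No IA cuts $\{A',B'\}$, so by Theorem 5 and Lemma 6 it is not implied in the unrestricted sense.

### 5.3 Axiomatization

**Theorem 13.** *Let $\sigma$ be an FD, IND or IA of any arity. If $\Sigma$ is separated, then $\Sigma\models\sigma$ if and only if $\sigma$ is derivable by $\mathfrak R$. If $\Sigma$ is stratified, then $\Sigma\models_{\rm fin}\sigma$ if and only if $\sigma$ is derivable by $\mathfrak R$ and the cycle rules.*

*Proof.* The rules are sound, and Theorem 11 reduces the second claim to the first. So let $\Sigma$ be separated with $\Sigma\models\sigma$. By Theorem 5, $\sigma$ does not clash, and the entries of $Q$ that are parameters satisfy the conditions of Lemma 6.

Each body variable stands in only one column. Hence $z_A=z_B$ only if $A$ and $B$ are connected by UINDs inside $Z$, ignoring direction, and then $A\subseteq B$ is derivable.

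*1) $\sigma$ is $X\to B$.* In $I$ the two body tuples agree exactly on $X^+$. There is no clash, so $B\in X^+$.

*2) $\sigma$ is $X\perp Y$.* There is no clash, so $X\cap Y\subseteq Z$. No tuple of $I^\circ$ combines non-constant values of both body tuples. Hence each block $S$ of $XY\setminus Z$ lies in $X$ or in $Y$, and $X\cap S\perp Y\cap S$ is trivially derivable.

The rules for IAs derive $X_1X_2\perp Y_1Y_2$ from $X_1Y_1\perp X_2Y_2$, $X_1\perp Y_1$ and $X_2\perp Y_2$ [7, Section 4.1]. Undoing the cuts therefore yields $X\setminus Z\perp Y\setminus Z$. Composition adds the constant attributes.

*3) $\sigma$ is $A_1\dots A_k\subseteq B_1\dots B_k$.* Let $t$ be the body tuple.

- If $B_i\in Z$, then $t(A_i)=z_{B_i}$. So $A_i\in Z$ and $A_i\subseteq B_i$ is derivable.
- If $\{B_i\}$ is a block, then $t(A_i)\in I^\circ[A]$ for some $A$ with $A\subseteq B_i$ derivable. Either $A=A_i$, or $t(A_i)=z_{A'}$ for a UIND $A'\subseteq A$ used in step 3 of the construction of $I$. In both cases $A_i\subseteq B_i$ is derivable.
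- A larger block can be matched in $I^\circ$ only by $t$, since every other tuple has at most one entry from $t$. Then $A_i=B_i$ throughout the block, and reflexivity applies.

Concatenation now undoes the cuts. It also appends each $B_i\in Z$, because composition derives $W\perp B_i$ for every $W$. A permutation gives $\sigma$. ∎

## 6. Complexity Results

Let $n$ be the length of the input, which consists of the schema, $\Sigma$ and $\sigma$. Attributes and variables count as single symbols, and time is measured on a RAM.

**Theorem 14.** *Unrestricted implication from separated sets and finite implication from stratified sets are in polynomial time for simple conclusions. They are NP-complete for arbitrary embedded conclusions.*

*Proof.* By Theorems 5 and 11, after polynomial preprocessing it remains to decide whether $Q$ maps to $C$. For simple $\sigma$, delete the existential entries of $Q$ and apply Lemma 6.

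For general $\sigma$ we bound the number of chase steps needed, as Johnson and Klug [10] did for INDs of bounded arity. Let $s=|Q|$, and let $P$ be an image of $Q$ in $C$. As long as $P$ does not occur in $I^\circ$, apply Lemma 7 to the first step after which $P$ occurs. Let $P_1$ consist of the members containing a fresh value of that step. If there are none, let $P_1$ consist of one member that did not occur before.

Put $\Phi(P)=\sum_{q\in P}(2|\mathrm{dom}\,q|-1)$, which is initially at most $2s$. There are three kinds of rounds.

- The members of $P_1$ contain fresh values. If they have $o$ old entries in total, they contribute more than $2o$ to $\Phi$, while their replacement contributes at most $2o$.
- An IA cuts one member in two. Again $\Phi$ decreases.
- An entry $B\mapsto a$ is replaced by $A\mapsto a$. Then $\Phi$ does not increase, and the new pattern occurs before $a$ entered column $B$. So this happens at most once for each attribute and each of the at most $s$ values.

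After at most $2s+sn$ rounds the pattern occurs in $I^\circ$. By Lemma 7, $Q$ maps to the result of at most $2s+sn$ steps from $I^\circ$. Conversely, the result of any finite sequence of steps maps to $C$. The steps and the map thus form a polynomial certificate.

Hardness holds already for $\Sigma=\emptyset$. If the body is a symmetric triangle and the head is a graph on existential variables, then $\sigma$ is valid exactly when that graph is 3-colorable. ∎

We now return to the class of [7].

**Theorem 15.** *For unary $\Sigma$ and simple $\sigma$, finite and unrestricted implication can be decided in time $O(n^2)$.*

*Proof.* Form the digraph with an edge $(A,B)$ for each $A\to B$ and each $B\subseteq A$ in $\Sigma$. In the finite case, add the converse of every such dependency that lies within a component. This takes linear time and preserves the finite models. The result is unary and cycle-closed, because outside $Z$ an attribute determines another exactly when a path of FDs leads to it. By Theorem 11, only unrestricted implication remains.

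*The reduct.* Close the sides of all IAs under the FDs by $O(n)$ graph searches. Then $Z$ is the set reachable in the digraph from the attributes common to two opposite sides and from the attributes $A$ with $\emptyset\to A$ in $\Sigma$. Store the sides of the IAs of $\Sigma^\circ$ as bit vectors.

*The database $I$.* After step 1 there are $O(n)$ entries. Keep a queue of pairs of entries to be equated, starting with $O(n)$ pairs for $Z$. For each column $A$, keep a forest on the tuples whose trees are the groups with equal $A$-value. Each forest edge, when created, queues one pair for each FD $A\to B$.

The forests receive $O(n)$ edges in total, so $O(n^2)$ pairs are queued. Equating two different values and updating the forests takes one pass over the entries, and this happens $O(n)$ times. Step 3 adds $O(n^2)$ entries.

*The blocks.* Fix an order of the attributes. The cutting process produces $O(n)$ sets. For each such set $S$, build in time $O(n)$ a table that gives, for every position, the next member of $S$.

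Each IA $U\perp V$ has a pointer, copied from the parent of $S$, such that all members of $S$ before the pointer lie in $UV$. Advance it along $S$ until it reaches a member outside $UV$. If there is no such member, test in time $O(|S|)$ whether the IA cuts $S$, and make the cut if so. In either case discard this IA for $S$ and its descendants, since it can make no further cut there.

The sets containing a given attribute form a chain. So each pair of an IA and an attribute is passed at most once and tested at most once. The remaining work is $O(n)$ per set, giving $O(n^2)$ in total.

*The test of Lemma 6.* The blocks are disjoint, so comparing them with $I^\circ$ reads each entry at most once. After listing the columns in which each value appears, each singleton block needs one graph search. ∎

For the lower bound we use the *orthogonal vectors* problem: given $u_1,\dots,u_m,v_1,\dots,v_m\in\{0,1\}^\ell$, decide whether $u_i\cdot v_j=0$ for some $i,j$. Under SETH, for no $\varepsilon>0$ can it be solved in time $m^{2-\varepsilon}\mathrm{poly}(\ell)$ [15].

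**Theorem 16.** *Under SETH, neither implication problem for UFD+UIND+IA can be decided in time $O(n^{2-\varepsilon})$ for any $\varepsilon>0$. This holds even for one relation, no UINDs, and premise IAs with one attribute on each side.*

*Proof.* For $i,j\le m$ and $k\le\ell$, let $\Sigma$ contain

- $A_i\perp D_i$, $P_i\to A_i$, $P_i\to P_{i+1}$ and $D_i\to P_{i+1}$;
- $D_i\to E_k$ if $u_i(k)=1$;
- $E_k\to B_j$ if $v_j(k)=1$.

Let $\sigma$ be $A_1\dots A_m\perp B_1\dots B_m$. The input has length $O(m\ell)$. We have $Z=\emptyset$ and $\Sigma^{\rm cyc}=\Sigma$, so the two implication problems agree. The IAs of $\Sigma^\circ$ are $A_i\perp D_i^+$. The set $D_i^+$ contains $A_h$ exactly when $h>i$, and contains $B_j$ exactly when $u_i\cdot v_j\ne0$.

If there is no orthogonal pair, the $i$th IA cuts $A_i$ off $\{A_i,\dots,A_m,B_1,\dots,B_m\}$ for each $i$. All blocks then lie within one side of $\sigma$, so $\sigma$ is implied.

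If $u_i\cdot v_j=0$, then no IA cuts $\{A_i,B_j\}$. By Theorem 5 and Lemma 6, $A_i\perp B_j$ is not implied, and hence neither is $\sigma$. ∎

## 7. Conclusion and Outlook

For stratified sets of FDs, UINDs and IAs, the cycle rules explain the entire difference between finite and unrestricted implication of embedded dependencies. This gives a common extension of the results of [7] on UFD+UIND+IA and of [1] on FD+UIND. For the class of [7], quadratic time suffices, and the exponent is optimal under SETH.

Our conditions are sufficient, and we do not claim that they mark the boundary of decidability. Example 12 shows that finite implication without (S2) needs rules about products of column sizes, and it would be useful to know when such rules remain tractable. We have also given no bound on the size of the finite counterexamples in Theorem 11.
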